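# On Brownian motion priors in non-regular regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Brownian motion and its repeated integrals as priors in univariate regression with equally spaced design. The observations come from a one-parameter family whose squared Hellinger distance satisfies two-sided bounds of order $\alpha\in(0,2]$. The densities may vanish, jump or be unbounded. For regression functions with the Hölder regularity $\beta$ of the prior, we prove that the posterior contracts at every point at the minimax rate $n^{-\beta/(1+\alpha\beta)}$, and we find the exact order of the width of uniform credible bands. If in addition the parametric likelihood ratio process converges, locally uniformly in the parameter, and the regression function is slightly smoother, then the posterior has a local limit at interior points. The limit is a random measure, in general non-Gaussian, and the convergence is in distribution for the total variation topology.

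## 1 Introduction

Suppose that we observe independent variables
$$X_i\sim p_{\theta(t_i)},\qquad t_i=i/n,\quad i=1,\dots,n,$$
where $(p_\vartheta:\vartheta\in\mathbb R)$ is a known family of densities and $\theta:[0,1]\to\mathbb R$ is unknown. A prior $\Pi$ on $\theta$ leads to the posterior
$$\Pi(A\mid X)=\frac{\int_A\prod_i p_{\theta(t_i)}(X_i)\,\Pi(d\theta)}{\int\prod_i p_{\theta(t_i)}(X_i)\,\Pi(d\theta)}.$$
For Gaussian errors and a Brownian motion prior, Van Zanten (2010) identified the posterior as the solution of a linear stochastic differential equation. He deduced its pointwise limit, the asymptotic independence of its values at different points, and its concentration on $L^p$-annuli. He also showed that uniform credible bands are wider than $n^{-1/4}$, without determining their width.

In this paper we ask what becomes of this picture for a general family $p_\vartheta$, in particular a non-regular one. Examples are frontier estimation, regression with uniform errors and the recovery of an edge in an image. For finite-dimensional parameters the answer is classical. Ibragimov and Has'minskii (1981) showed that Hellinger bounds and convergence of the likelihood ratio process determine the asymptotics of Bayes procedures; see also Ghosal, Ghosh and Samanta (1995). We prove a nonparametric counterpart of that theorem.

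Local results for Gaussian priors are available for Gaussian errors, see for instance Cox (1993), Sniekers and Van der Vaart (2015) and Yang, Bhattacharya and Pati (2017). They are also available for regular exponential families, where the log-likelihood has a quadratic expansion (Shang and Cheng (2018)). In non-regular models the known rates for Gaussian priors are global. Li and Ghosal (2017) treat edges, and Reiß and Schmidt-Hieber (2020a) obtain the $L^1$-rate $n^{-1/3}$ for the Brownian motion prior on a support boundary. Limiting shapes have been found for piecewise constant priors (Reiß and Schmidt-Hieber (2020b)) and for a real parameter in the presence of a nuisance function (Kleijn and Knapik (2012)). We know of no earlier pointwise rate or local limit for a Gaussian process prior in a non-regular model.

Our prior is the $(k-1)$-fold integral of Brownian motion, which has regularity $\beta=k-1/2$. We assume that the true function $\theta_0$ is $\beta$-Hölder, and that the squared Hellinger distance behaves like $|\vartheta-\vartheta'|^\alpha$ in the sense of condition (H) below. Then the posterior contracts at every point at the rate $\delta_n\asymp n^{-\beta/(1+\alpha\beta)}$, without logarithmic factors. At interior points, credible intervals of a sufficiently high fixed level are honest confidence intervals. The narrowest uniform credible bands have a width of the exact order
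$$\delta_n(\log n)^{1/\kappa},\qquad \kappa=\alpha+\frac{2-\alpha}{2k}.\tag{1.1}$$
For Brownian motion this is $n^{-1/4}(\log n)^{1/2}$ with Gaussian or Cauchy errors, and $n^{-1/3}(\log n)^{2/3}$ with exponential or uniform errors.

The main result is Theorem 4.4. It assumes in addition that the parametric likelihood ratio process converges (condition (L)) and that $\theta_0$ is slightly smoother than $\beta$-Hölder at an interior point. The posterior, rescaled around that point, then converges to a random measure that depends only on $k$ and on the parametric limit. For uniform errors and $k=1$ it is the law of a Brownian motion conditioned to leave no point of a planar Poisson process between its graph and the horizontal axis.

All of this rests on a local inequality for the posterior, Theorem 3.1. It says that an event concerning a short stretch of the path has small posterior probability if it is unlikely under the prior or can be tested against the truth on that stretch. The usual testing argument (Ghosal, Ghosh and Van der Vaart (2000)) pays for the prior mass of a neighbourhood of the whole function. We use the Markov property of the posterior to pay only for the stretch concerned. No expansion of the likelihood, concavity or Kullback–Leibler condition is needed.

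Several tools are borrowed. Testing of convex hulls and Hellinger transforms are from Le Cam (1986), and sums of square roots of prior masses are as in Walker (2004). We combine these with a Whitney-type decomposition and a Peierls-type summation. The exchange argument in Section 3.3 adapts the cluster swapping of Sheffield (2005). Related forgetting results for filters, under local Doeblin conditions, are in Douc et al. (2009).

Section 2 introduces the priors and the models. Section 3 contains the local inequality and shows that the posterior forgets distant observations exponentially fast. The asymptotic results are in Section 4.

## 2 Priors and models

### 2.1 Definition of the priors and the models

Fix an integer $k\ge1$ and $\tau>0$, and put $\beta=k-1/2$. Under the prior $\Pi$ the variables $\theta(0),\dots,\theta^{(k-1)}(0)$ are independent and standard normal, and $d\theta^{(k-1)}=\tau\,dW$ for an independent Brownian motion $W$. The true function $\theta_0$ belongs to the set $\Theta(R)$ of functions $f$ with
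$$\max_{i<k}\|f^{(i)}\|_\infty\le R,\qquad |f^{(k-1)}(s)-f^{(k-1)}(t)|\le R|s-t|^{1/2}.$$
We write $P_0$ and $E_0$ for probability and expectation under $\theta_0$.

The densities $p_\vartheta(x)$ are jointly measurable, and $h^2(\vartheta,\vartheta')=\int(\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}})^2$. The following condition is assumed throughout.

**(H)** There are $\alpha\in(0,2]$ and $C_0$ such that $h^2(\vartheta,\vartheta')\le C_0|\vartheta-\vartheta'|^\alpha$ for all $\vartheta,\vartheta'$. For every $R$ there is $c_R>0$ such that $h^2(\vartheta,\vartheta')\ge c_R(|\vartheta-\vartheta'|^\alpha\wedge1)$ for $|\vartheta|\le R$ and all $\vartheta'$.

The next condition, at a parameter value $\vartheta$, is used only in Sections 4.3 and 4.4.

**(L)** There is a process $Z$ such that for every sequence $\vartheta_r\to\vartheta$ the finite-dimensional distributions of
$$Z_r(a)=\prod_{i=1}^r\frac{p_{\vartheta_r+ar^{-1/\alpha}}}{p_{\vartheta_r}}(Y_i),\qquad a\in\mathbb R,\quad Y_1,\dots,Y_r\text{ i.i.d. }p_{\vartheta_r},$$
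converge to those of $Z$ as $r\to\infty$.

We define a bandwidth $\ell=\ell_n$, a rate $\delta=\delta_n$ and a local sample size $m=m_n$ by
$$\ell=(n\tau^\alpha)^{-1/(1+\alpha\beta)},\qquad \delta=\tau\ell^\beta,\qquad m=n\ell=\delta^{-\alpha}.\tag{2.1}$$
Positive constants $c,C$ may change from line to line. They depend only on $k,\tau,R$ and the constants in (H), unless a subscript indicates more. All estimates are for sufficiently large $n$, uniformly in $\theta_0\in\Theta(R)$.

If $s_0,\dots,s_d>0$ have sum one and $a_0,\dots,a_d\ge0$, then
$$0\le\sum s_ja_j-\prod a_j^{s_j}\le C_s\sum(\sqrt{a_j}-\sqrt{a_0})^2.$$
This follows from homogeneity and compactness, since the middle expression vanishes to second order on the diagonal. Integrating and using (H), we get
$$0\le1-\int\prod_{j=0}^dp_{\vartheta_j}^{s_j}\le C_s\sum_{j=1}^d|\vartheta_j-\vartheta_0|^\alpha.\tag{2.2}$$

### 2.2 Examples of models

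In a location model $X_i=\theta(t_i)+\varepsilon_i$, condition (H) just says that $h^2(0,\vartheta)\asymp|\vartheta|^\alpha$ as $\vartheta\to0$, and the sequence $\vartheta_r$ in (L) plays no role.

**Example 2.1** (Regular errors). If the error density is absolutely continuous with finite Fisher information $\mathcal I$, then $\alpha=2$ and $Z(a)=\exp(a\sqrt{\mathcal I}\,\xi-a^2\mathcal I/2)$, with $\xi$ standard normal. This includes Student errors and normal location mixtures, for which the likelihood need not be unimodal.

**Example 2.2** (Frontiers). For standard exponential errors, $\alpha=1$ and $Z(a)=e^a1_{a\le\xi}$. For errors uniform on $[-1/2,1/2]$, $\alpha=1$ and $Z(a)=1_{-\xi'\le a\le\xi}$. Here $\xi,\xi'$ are independent and standard exponential.

**Example 2.3** (Singularities). For Gamma errors with shape parameter $\alpha\in(0,2)$ both conditions hold with that value of $\alpha$. For an error density proportional to $\exp(-|x|^\gamma)$ with $0<\gamma<1/2$ they hold with $\alpha=1+2\gamma$, and $\log Z$ is a fractional Brownian motion with drift. See Ibragimov and Has'minskii (1981), Chapter VI.

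**Example 2.4** (Edges). Let $X_i=(V_i,Y_i)$, where $V_i$ has a bounded, continuous, positive density $g$ on $\mathbb R$. Let $Y_i$ have density $f_1$ if $V_i\le\theta(t_i)$ and a different density $f_0$ otherwise. Then $h^2(\vartheta,\vartheta')$ is proportional to $|\int_\vartheta^{\vartheta'}g|$, so $\alpha=1$. Condition (L) follows from the Poisson limit of the points $V_i$ near $\vartheta$.

### 2.3 Markov property of the priors

Fix $t\in[0,1]$ and introduce the local coordinates
$$w(u)=\frac{(\theta-\theta_0)(t+\ell u)}{\delta},\qquad S(u)=\big(w(u),\dots,w^{(k-1)}(u)\big).$$
The design points become $u_i=(t_i-t)/\ell$, with spacing $1/m$. Under the prior, $w^{(k-1)}$ has the increments of a standard Brownian motion minus a function that is $1/2$-Hölder with constant $R/\tau$. Hence the state $S$ is a Gaussian Markov process.

Let $D_r=\operatorname{diag}(r^\beta,r^{\beta-1},\dots,r^{1/2})$. Let $F_r=D_rF_1D_r^{-1}$ be the matrix that maps the state at $0$ of a polynomial of degree less than $k$ to its state at $r$. By Brownian scaling and Taylor's formula, the transition density of $S$ over an interval $I$ of length $r$ is
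$$q_I(x,y)=(\det D_r)^{-1}\varphi\big(D_r^{-1}(y-F_rx)-e_I\big),\qquad |e_I|\le C,\tag{2.3}$$
where $\varphi$ is a fixed nondegenerate centered Gaussian density.

Given the states $x,y$ at the ends of $I$, the path on $I$ is a bridge $w=H_{x,y}+\zeta_I$. Here $H_{x,y}$ is the Hermite polynomial of degree less than $2k$ with these end states. The law of $\zeta_I$ does not depend on $x,y$: it is a centered Gaussian bridge minus the Hermite interpolation error of the rescaled $\theta_0$. Scaling gives, for $i<k$,
$$\|H_{x,y}^{(i)}\|_\infty\le Cr^{\beta-i}\big(|D_r^{-1}x|+|D_r^{-1}y|\big),\qquad \mathbb P\big(\|\zeta_I^{(i)}\|_\infty>sr^{\beta-i}\big)\le Ce^{-cs^2}.\tag{2.4}$$
If $f$ has state zero at both ends of $I$, then the Cameron–Martin formula and the Cauchy–Schwarz inequality give, for measurable $0\le\Phi\le1$,
$$\mathbb E\,\Phi(\zeta_I+f)\le\exp\Big(\tfrac12\int_I(f^{(k)})^2\Big)\big(\mathbb E\,\Phi(\zeta_I)\big)^{1/2}.\tag{2.5}$$

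## 3 Local structure of the posterior

### 3.1 Markov characterization of the posterior

For $I=[a,b]$ define
$$L_I(w)=\prod_{a<u_i\le b}\frac{p_{\theta_0(t_i)+\delta w(u_i)}}{p_{\theta_0(t_i)}}(X_i),\qquad \Lambda_I(x,y)=\mathbb E\,L_I(H_{x,y}+\zeta_I),\qquad K_I=q_I\Lambda_I,$$
where $\mathbb E$ acts on the bridge only. We have $E_0L_I(w)\le1$, and non-overlapping intervals involve independent data. For adjacent intervals, $K_{I\cup J}(x,y)=\int K_I(x,z)K_J(z,y)\,dz$.

Let $B=[-1/2,1/2)^k$. We call a weight $\pi:\mathbb R^k\to[0,1]$ *admissible* if
$$\inf_B\pi\ge c,\qquad \sum_{z\in\mathbb Z^k}\sup_{z+B}\sqrt\pi\le Cm^C.\tag{3.1}$$
We need two instances. The first is $\exp(-|x-x_0|^2/2)$ with $|x_0|\le1$. The second is the prior density of $S(u)$ divided by its maximum. It equals $\exp(-|\Sigma^{-1/2}(\tau D_\ell x+x_0)|^2/2)$ with $\Sigma$, $\Sigma^{-1}$ and $x_0$ bounded, so (3.1) holds.

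Let $U$ be a subinterval of $[-t/\ell,(1-t)/\ell]$ of length at least one. Start $S$ at the left end of $U$ with a density proportional to an admissible $\pi$, reweight its law by $L_U$ and normalize. We call the result a *local posterior* and denote it by $\Pi_U$. The normalizing constant is almost surely finite, and it is positive by Lemma 3.2 below. With the second choice of $\pi$, this is the posterior given the observations in $U$. In particular the full posterior is of this form.

For a partition of $U$ into intervals $I_j$, the states at the partition points have a density proportional to $\pi(x_0)\prod_jK_{I_j}(x_{j-1},x_j)$ under $\Pi_U$. Given these states, the pieces of the path are independent bridges reweighted by $L_{I_j}$. So the posterior is Markov, but its kernels may vanish on large, data-dependent sets.

### 3.2 A local inequality

Partition $U$ in any way into *blocks* with lengths in $[1,2]$. A *block event* $A$ for a block $I$ depends only on the path and the observations in $I$. Define $\Lambda_I^A$ like $\Lambda_I$, with $L_I1_A$ in place of $L_I$. For $z,z'\in\mathbb Z^k$ we call $(z+B)\times(z'+B)$ a *cell*. By (2.3), on this cell
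$$q_I\le C\omega_I(z,z')^4,\qquad \omega_I(z,z')=\exp\big(-c_0|z'-F_{|I|}z|^2\big),$$
for a fixed $c_0>0$. We measure the size of $A$ by
$$\rho_{z,z'}(A)=\sup_\nu E_0\Big(\int\Lambda_I^A\,d\nu\Big)^{1/2},\qquad \rho(A)=\sup_{z,z'}\omega_I(z,z')\rho_{z,z'}(A),$$
where $\nu$ ranges over the probability measures on the cell. Both quantities are monotone, subadditive and at most one. The sure event is denoted by $\Omega$.

**Theorem 3.1.** *Under (H) there are constants $\lambda>0$ and $C_1$ such that for every local posterior, every run of $T$ consecutive blocks and all block events $A_1,\dots,A_T$ for these blocks,*
$$E_0\Pi_U(A_1\cap\dots\cap A_T)\le C_1^T\prod_{j=1}^T\rho(A_j)^\lambda.$$
*This remains true if the observations in some of the $T$ blocks are discarded, both in $\Pi_U$ and in $\rho$, provided the first block of $U$ keeps its observations.*

The point is that the bound does not depend on the length of $U$. The proof needs three definitions.

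Halving every block $g$ times gives the *dyadic intervals of generation* $g\ge1$. Put $B_g=D_{2^{-g}}B\subset B$. A dyadic interval $J$ of generation $g$ is *bad* if, for some $g',g''\in\{g,g+1\}$, we have $\Lambda_J<1/4$ on more than a fraction $1/40$ of $B_{g'}\times B_{g''}$. Fractions always refer to Lebesgue measure, which we denote by $|\cdot|$.

Let $G\ge2$ be an integer and $\eta>0$. A block is *clear* if it contains no bad interval of generation $G$ or higher. A block $I$ with halves $I',I''$ and end states $x,y$ is *free* if it is clear and
$$K_{I'}(x,z)K_{I''}(z,y)\ge\eta K_I(x,y)\tag{3.2}$$
for at least a fraction $0.9$ of the points $z\in B_G$. This is a block event. Inequality (3.2) says that the conditional posterior density of the midpoint state is at least $\eta$ at $z$.

*Proof of Theorem 3.1.* We choose $G$ and $\eta$ at the end. We decompose according to the last free block $I^-$ to the left of the run and the first free block $I^+$ to its right, either of which may be absent. Fix their positions. Let $V$ be the interval between their midpoints, using the corresponding end of $U$ in place of an absent block.

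Let $\mathcal A$ be the event that $A_1,\dots,A_T$ occur and that the other blocks contained in $V$ are not free. It is an intersection of block events $A'_1,\dots,A'_p$, one for each block contained in $V$. Define $K_V^{\mathcal A}$ by inserting $1_{\mathcal A}$, and put
$$\mathcal N=\iint\pi^-(x)K_V^{\mathcal A}(x,y)\pi^+(y)\,dx\,dy.$$
Here $\pi^\pm=1_B$ if $I^\pm$ is present. Otherwise $\pi^-=\pi$ and $\pi^+=1$, respectively.

*Step 1.* With $\Delta,E',E''$ as in Lemma 3.2, we claim that
$$\Pi_U(I^-\text{ and }I^+\text{ are free},\ \mathcal A)\le C_{G,\eta}\,\mathcal N/\Delta^2.\tag{3.3}$$
Suppose that both blocks are present. We may assume that they are clear. By Markov's inequality the set
$$\Gamma=\{(x,y)\in E'\times E'':K_V^{\mathcal A}(x,y)\le10\,\mathcal N/|B_G|^2\}$$
fills at least a fraction $0.71$ of $B_G^2$.

Condition on $S$ outside the interiors of $I^-$ and $I^+$. This determines whether these blocks are free and whether $\mathcal A$ occurs. If they are free, the conditional density of the two midpoint states is at least $\eta^2$ on a fraction $0.81$ of $B_G^2$. The midpoint states then fall in $\Gamma$ with conditional probability at least $\eta^2|B_G|^2/2$. Hence the left side of (3.3) is at most
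$$C_{G,\eta}\Pi_U(\text{the midpoint states are in }\Gamma,\ \mathcal A)\le C_{G,\eta}\sup_\Gamma\frac{K_V^{\mathcal A}}{K_V}\le C_{G,\eta}\frac{\mathcal N}{\Delta}.$$

If one block is absent, first integrate the corresponding variable in $K_V^{\mathcal A}$ and $K_V$ against $\pi^\pm$. The integrated $K_V$ is at least $c\Delta^2$ on the remaining set $E'$ or $E''$, and the same argument applies to the remaining midpoint. If both are absent, then $\Pi_U(\mathcal A)=\mathcal N/\iint\pi K_V$, and the denominator is at least $c\Delta|E'||E''|\ge c\Delta^2$.

*Step 2.* We claim that
$$E_0\sqrt{\mathcal N}\le C^p\prod_{j=1}^p\rho(A_j')^{1/2}.\tag{3.4}$$
By Jensen's inequality we may integrate out the observations in the half blocks at the ends of $V$ under the square root. The right half block then contributes at most one. At the left end of the first full block we are left with a weight $\tilde\pi$. It satisfies $\tilde\pi(x)\le Ce^{-c|x|^2}$ if $I^-$ is present, and equals $\pi$ otherwise.

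Restrict the states $x_0,\dots,x_p$ at the block ends to cubes $z_j+B$, and put
$$\mathcal M_j=\int\prod_{i\le j}\Lambda^{A'_i}(x_{i-1},x_i)\,dx_0\cdots dx_j.$$
Then $\mathcal M_j=\mathcal M_{j-1}\int\Lambda^{A_j'}d\nu$, where $\nu$ is a probability measure on the $j$th cell that depends only on earlier blocks. Hence $E_0\sqrt{\mathcal M_p}\le\prod_j\rho_{z_{j-1},z_j}(A'_j)$. Since the square root is subadditive,
$$E_0\sqrt{\mathcal N}\le C^p\sum_{z_0,\dots,z_p}\sup_{z_0+B}\sqrt{\tilde\pi}\ \prod_{j=1}^p\omega(z_{j-1},z_j)^2\rho_{z_{j-1},z_j}(A'_j).$$
One factor $\omega$ is absorbed in $\rho(A'_j)$, and the other has a bounded sum over $z_j$. This proves (3.4) if $I^-$ is present. Otherwise Lemma 3.3(i) gives, for the first block,
$$\omega\,\rho_{z_0,z_1}(A'_1)\le\rho(A'_1)^{1/2}\rho_{z_0,z_1}(\Omega)^{1/2}\le C\rho(A'_1)^{1/2}e^{-c(|z_0|^\alpha\wedge m)}.$$
By (3.1) the sum over $z_0$ is then at most $C+Cm^Ce^{-cm}$, which is bounded.

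*Step 3.* Take $\lambda$ from Lemma 3.2. A probability is at most its $\lambda$th power. So the expectation of the left side of (3.3) is at most
$$C_{G,\eta}\big(E_0\sqrt{\mathcal N}\big)^{2\lambda}\big(E_0\Delta^{-4\lambda}\big)^{1/2}\le C_{G,\eta}\,C^p\,\gamma^{\lambda(p-T)}\prod_{j=1}^T\rho(A_j)^\lambda.$$
Here $\gamma$ is an upper bound for $\rho(\text{not free})$, and $C$ and $\lambda$ do not depend on $G,\eta$. By Lemma 3.4 we can fix $G,\eta$ so that $C\gamma^\lambda\le1/2$. At most $p-T+1$ positions of $I^\pm$ give the same value of $p$, so summing over the positions proves the inequality.

Lemma 3.2 is unaffected by discarding observations. Lemmas 3.3 and 3.4 were applied only to the first block of $U$ and to blocks outside the run. This proves the last assertion. □

The first auxiliary lemma replaces the usual Kullback–Leibler bound for the denominator. The idea is to keep the path in a tube around the truth that narrows near bad intervals. By scale invariance, each halving of the time scale costs only a constant factor.

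**Lemma 3.2.** *Let $V$ be an interval made up of half blocks. There are a random variable $\Delta\in(0,1]$ and random sets $E',E''\subset B$ with $|E'||E''|\ge\Delta$ such that $K_V\ge\Delta$ on $E'\times E''$ and*
$$E_0\Delta^{-4\lambda}\le C_GC^{|V|}.$$
*The constants $\lambda\in(0,1/4]$ and $C$ do not depend on $G$. If the left (right) end of $V$ is the midpoint of a clear block, then $E'$ ($E''$) is a subset of $B_G$ filling at least a fraction $0.9$ of it.*

*Proof.* Let $J$ be of generation $g$ and contain $n_J$ design points, and let $x,y\in B_g$. The squared Hellinger distance is convex, and subadditive over products. By (H) and (2.4),
$$P_0\big(\Lambda_J(x,y)<1/4\big)\le4E_0\big(1-\sqrt{\Lambda_J(x,y)}\big)^2\le C\frac{n_J}m\,\mathbb E\|H_{x,y}+\zeta_J\|_\infty^\alpha\le C\frac{n_J}m2^{-g\alpha\beta}.$$
Fubini's theorem and Markov's inequality give
$$P_0(J\text{ is bad})\le C\frac{n_J}m2^{-g\alpha\beta}.\tag{3.5}$$
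So $V$ almost surely contains finitely many bad intervals. Let $Y$ be the sum of the generations of the minimal ones. These do not overlap, and non-overlapping intervals are bad independently. Summing over all finite non-overlapping families, we get for $\lambda_0=(\alpha\beta\log2)/2$ that
$$E_0e^{\lambda_0Y}\le\prod_{J\subset V}\Big(1+e^{\lambda_0\operatorname{gen}(J)}P_0(J\text{ is bad})\Big)\le e^{C|V|}.\tag{3.6}$$

Mark the minimal bad intervals in $V$, and also the first and last interval of generation $G-1$ in $V$. Let $J^*$ be the union of $J$ and its neighbours of the same generation. Starting from the half blocks, split $J$ whenever $J^*$ contains a marked interval of generation at least $\operatorname{gen}(J)$. A marked interval of generation $g$ causes at most $3g$ splits. We obtain a partition $J_1,\dots,J_N$ of $V$ with
$$2\le N\le2|V|+3Y+6G.\tag{3.7}$$

No $J_i$ is bad, since a bad interval contains a minimal one and is therefore split. The generations of adjacent $J_i$ differ by at most one. Indeed, if $J'$ of generation $g+1$ is split and is adjacent to $J$ of generation $g$, then $J'^*\subset J^*$, so $J$ is split too. If an end of $V$ is the midpoint of a clear block, then the interval at that end has generation exactly $G$.

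To the $i$th partition point attach the cube $B^{(i)}=B_g$, where $g$ is the largest generation of an adjoining interval of the partition. Call $(x,y)\in B^{(i-1)}\times B^{(i)}$ a *link* if $\Lambda_{J_i}(x,y)\ge1/4$. Links fill at least a fraction $39/40$ of this product. On links, $K_{J_i}\ge c/|B^{(i)}|$ by (2.3).

For $i<N$ let $E_i\subset B^{(i)}$ consist of the points linked to at least $3/4$ of $B^{(i+1)}$. Let $E''\subset B^{(N)}$ consist of the points linked to at least $3/4$ of $B^{(N-1)}$. Each of these sets fills at least a fraction $0.9$ of its cube. Put $E'=E_0$.

Let $x_0\in E'$ and $x_N\in E''$. Choose $x_1,\dots,x_{N-2}$ successively, with $x_i\in E_i$ linked to $x_{i-1}$. Then choose $x_{N-1}$ linked to both $x_{N-2}$ and $x_N$. At every step at least half of the cube is available, so $K_V(x_0,x_N)\ge c^N$. All generations are at most $N$, so also $|E'||E''|\ge c^N$. Take $\Delta=c^N$ with $c$ small enough. The moment bound follows from (3.6) and (3.7) for small $\lambda$. □

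For a block $I$, let $o_I=\sup_{u,u'\in I}|w^{(k-1)}(u)-w^{(k-1)}(u')|$.

**Lemma 3.3.** *For every block $I$, all $z,z'\in\mathbb Z^k$ and all $s\ge0$,*

(i) $\rho_{z,z'}(\Omega)\le C\exp\big(-c((|z|+|z'|)^\alpha\wedge m)\big)$,

(ii) $\rho(\sup_I|S|\ge s)\le C\exp(-c(s^\alpha\wedge m))$,

(iii) $\rho(o_I\ge s)\le Ce^{-cs^2}$.

*The last bound also holds if the observations in $I$ are discarded.*

*Proof.* (i) Put $M=(|z|+|z'|)\wedge\delta^{-1}$. We may assume that $M$ is large. By equivalence of norms on polynomials of degree less than $2k$, we have $|H_{z,z'}|\ge cM$ on a subinterval of length $c$. This subinterval contains at least $cm$ design points.

Fix a small $\varepsilon>0$. For $(x,y)$ in the cell and $\|\zeta_I\|_\infty\le\varepsilon M$ we have $\|w-H_{z,z'}\|_\infty\le2\varepsilon M$. At each of the design points just mentioned, the density of the observation under $w$ then lies in a fixed Hellinger ball of squared radius $C(\varepsilon M)^\alpha/m$. By (H) its center is at squared distance at least $cM^\alpha/m$ from the true density. Hellinger balls are convex. So for small $\varepsilon$ every mixture of these densities has affinity at most $1-cM^\alpha/m$ with the true density.

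Conditioning on the observations one at a time shows that these paths contribute at most $(1-cM^\alpha/m)^{cm}\le e^{-cM^\alpha}$ to $\rho_{z,z'}(\Omega)$. By Jensen's inequality and (2.4), the other paths contribute at most $\mathbb P(\|\zeta_I\|_\infty>\varepsilon M)^{1/2}\le Ce^{-cM^2}$.

(ii) Assume that $s$ is large. If $|z|+|z'|>\varepsilon s$, use (i). Otherwise, for small $\varepsilon$, the event forces $\max_{i<k}\|\zeta_I^{(i)}\|_\infty\ge cs$, and Jensen's inequality and (2.4) apply.

(iii) The polynomial $H_{x,F_{|I|}x}$ has degree less than $k$. Hence $o_I\le C|y-F_{|I|}x|+2\|\zeta_I^{(k-1)}\|_\infty$. If $|z'-F_{|I|}z|>\varepsilon s$, the factor $\omega_I$ gives the bound. Otherwise argue as in (ii). □

**Lemma 3.4.** *For every $\gamma>0$ there are $G$, $\eta$ and $n_0$ such that $\rho(I\text{ is not free})\le\gamma$ for all blocks $I$ and all $n\ge n_0$.*

*Proof.* By the Cauchy–Schwarz inequality and (3.5),
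$$\rho(I\text{ is not clear})^2\le P_0(I\text{ is not clear})\le C2^{-G\alpha\beta},$$
which is small for large $G$. For the second requirement of freeness, Lemma 3.3(i) lets us restrict attention to end states with $|x|,|y|\le M_1$, where $M_1$ is a large constant. Let $\Gamma_z$ be the set of data, of positive true density, for which (3.2) fails. By the inequalities of Jensen and Markov, it suffices to make $E_0\Lambda_I(x,y)1_{\Gamma_z}$ small, uniformly in such $x,y$ and in $z\in B$.

Let $P_{x,y}$ be the law of the observations in $I$ when $w$ is drawn from the prior bridge. Let $P_{x,z,y}$ be their law when the midpoint state is also fixed at $z$. The quantity to be bounded is $P_{x,y}(\Gamma_z)$. Since $q_{I'}(x,z)q_{I''}(z,y)/q_I(x,y)\ge c_{M_1}$, we have
$$P_{x,z,y}(\Gamma_z)=E_0\Lambda_{I'}(x,z)\Lambda_{I''}(z,y)1_{\Gamma_z}\le\eta/c_{M_1}.$$

To compare the two laws we modify the path on a very short interval. For $b\in\mathbb R^k$, take the polynomial of degree less than $k$ with state $b$ at the midpoint. Multiply it by a smooth cutoff that equals one near the midpoint and vanishes at distance $\varepsilon<1/2$ from it. Call the result $\chi_b$. A bridge $w$ with midpoint state $z'$, $|z'|\le M_2$, is replaced by $\tilde w=w+\chi_{z-z'}$.

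By (H), this changes the law of the observations by at most $C_{M_2}(\varepsilon+1/m)^{1/2}$ in total variation. Given $z'$, the law of $\tilde w$ is that of the two bridges through $x,z,y$, shifted by $\chi_{z-z'}$ minus its piecewise Hermite interpolant. This shift has state zero at the three nodes and Cameron–Martin norm at most $C_{\varepsilon,M_2}$. By (2.5), applied to the pair of bridges,
$$P_{x,y}(\Gamma_z)\le\mathbb P(|z'|>M_2)+C_{M_2}(\varepsilon+1/m)^{1/2}+C_{\varepsilon,M_2}(\eta/c_{M_1})^{1/2}.$$
Now choose $M_2$ large, then $\varepsilon$ small and $n_0$ large, and finally $\eta$ small. □

### 3.3 Exponential forgetting

We write $\|\cdot\|_{[a,b]}$ for the total variation distance between laws of the path on $[a,b]$.

**Theorem 3.5.** *Assume (H).*

(i) *If $b-a\ge1$ and $[a-T,b+T]\subset U\cap U'$, then any two local posteriors on $U$ and $U'$ satisfy $E_0\|\Pi_U-\Pi_{U'}\|_{[a,b]}\le Ce^{-cT}$.*

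(ii) *If $[a,a+T]\subset U$, then the joint law under $\Pi_U$ of the path before $a$ and the path after $a+T$ is within $Ce^{-cT}$ of the product of its marginals, in expected total variation.*

*Proof.* We may assume that $T$ is large. For (i), place a buffer of $T'=\lfloor T\rfloor-2$ unit blocks on each side of $[a,b]$, and complete these to block partitions of $U$ and $U'$. The constants $C_1,\lambda$ are now fixed. Choose $\gamma$ with $2C_1\gamma^{\lambda/4}\le e^{-1}$, and then $G,\eta$ by Lemma 3.4. By Theorem 3.1 and a union bound, under either posterior the expected probability that more than a quarter of a given buffer is not free is at most $e^{-T'}$.

Given the data, draw $S\sim\Pi_U$ and $S'\sim\Pi_{U'}$ independently. Given the paths, mark the buffer blocks independently. A block $I$ with end states $(x,y)$ and $(x',y')$ is marked with probability
$$1\wedge\frac{K_I(x,y')K_I(x',y)}{K_I(x,y)K_I(x',y')}.$$
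If $I$ is free for both paths, then the Cauchy–Schwarz inequality gives
$$\begin{aligned}K_I(x,y')K_I(x',y)&\ge\Big(\int\big(K_{I'}(x,z)K_{I''}(z,y)K_{I'}(x',z)K_{I''}(z,y')\big)^{1/2}dz\Big)^2\\&\ge(0.8\,\eta|B_G|)^2K_I(x,y)K_I(x',y').\end{aligned}$$
Hence the expected probability that one of the buffers has no mark is at most $Ce^{-cT}$.

Consider the joint density of the marks and the states at the block ends. A marked block contributes the factor
$$K_I(x,y)K_I(x',y')\wedge K_I(x,y')K_I(x',y).$$
This is invariant under exchanging $x$ with $x'$, and also under exchanging $y$ with $y'$. The factor of an unmarked block, and that of $[a,b]$, is invariant under the two exchanges together. So on the event that both buffers have a mark, exchanging the states of $S$ and $S'$ between the innermost marks preserves the joint law. On this event $(S(a),S(b))$ and $(S'(a),S'(b))$ therefore have the same law. The two posteriors have the same conditional law on $[a,b]$ given the end states, and (i) follows.

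For (ii), take two independent draws from $\Pi_U$ and a single buffer of $T'$ unit blocks starting at $a+1$. Exchange everything to the right of the first mark. On the event that there is a mark, the past and the future of $S$ then have the same joint law as the past of $S$ and the future of $S'$. □

## 4 Asymptotic results

### 4.1 Pointwise contraction and credible intervals

Recall the exponent $\kappa$ from (1.1).

**Theorem 4.1.** *Assume (H). For large $n$, all $\theta_0\in\Theta(R)$, $t\in[0,1]$ and $1\le M\le1/\delta_n$,*
$$E_0\Pi\Big(\sup_{s\in[0,1]:\,|s-t|\le\ell_n}|\theta(s)-\theta_0(s)|>M\delta_n\Bigm|X\Big)\le Ce^{-cM^\kappa}.$$
*Moreover, $E_0\int|\theta(t)-\theta_0(t)|^p\,\Pi(d\theta\mid X)\le C_p\delta_n^p$ for every $p\ge1$.*

*Proof.* For a run of $T$ blocks put $O=\sum o_I^2$. Apply Theorem 3.1 and Lemma 3.3(iii), and sum over the integer parts of the $o_I$. This gives
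$$E_0\Pi_U(O\ge s)\le C^Te^{-cs}.\tag{4.1}$$
If $P$ is the Taylor polynomial of $w$ of degree $k-1$ at any point of the run, then on the run
$$|w-P|\le(2T)^{k-1}\sum o_I\le CT^\beta\sqrt O.\tag{4.2}$$

It suffices to bound the probability that $\sup_I|w|>M$ for a single block $I$ and large $M$. Take a run containing $I$ with
$$T=\lceil M^{(2-\alpha)/(2k)}\rceil,\qquad\text{so that}\qquad TM^\alpha\asymp M^2T^{-2\beta}\asymp M^\kappa.\tag{4.3}$$
Such a run exists, because $M\le1/\delta$ implies $T=o(1/\ell)$. By (4.1) and (4.2), we have $|w-P|\le M/8$ on the run, outside an event of expected probability at most $C^Te^{-cM^\kappa}$.

If also $\sup_I|w|>M$, then $\sup|P|\ge7M/8$ on the run. By Markov's inequality for polynomials, $|P|\ge7M/16$ on a subinterval of length $cT$. So at least $cT$ blocks have $\sup|S|\ge M/4$. By Theorem 3.1 and Lemma 3.3(ii), this has expected probability at most $C^Te^{-cTM^\alpha}$. Since $T=o(M^\kappa)$ as $M\to\infty$, the first assertion follows.

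For the moments we need a crude bound for very large $M$. Lemma 3.2 with $V=U$ and $G=2$ shows that the denominator $\int L_U\,d\Pi$ of the full posterior is at least $cm^{-C}\Delta^2$. As in Step 3 of the proof of Theorem 3.1, it follows that $E_0\Pi(A\mid X)\le C^n\Pi(A)^\lambda$ for every set $A$ of paths. Therefore
$$E_0\Pi(|w(0)|>M\mid X)\le C^ne^{-cM^2\delta^2}\le e^{-M}\qquad\text{for }M\ge Cn\delta^{-2}.$$
For $1/\delta\le M\le Cn\delta^{-2}$ the first assertion gives the bound $Ce^{-cm}$. Integrating the tails completes the proof. □

The rate $\delta_n$ is minimax over $\Theta(R)$. Indeed, for a smooth bump $\psi$ and small $\varepsilon$, the functions $0$ and $\varepsilon\delta\psi((\cdot-t)/\ell)$ belong to $\Theta(R)$. The squared Hellinger distance between the corresponding laws of the data is at most $C\varepsilon^\alpha$.

Next consider the equal-tailed credible interval
$$\mathcal C_n(\gamma)=\{\vartheta:\gamma/2\le\Pi(\theta(t)\le\vartheta\mid X)\le1-\gamma/2\}.$$
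By Theorem 4.1 its length is $O_{P_0}(\delta_n)$.

**Theorem 4.2.** *Assume (H) and let $t\in(0,1)$. For all $R,\varepsilon>0$ there is $\gamma>0$ such that*
$$\liminf_{n\to\infty}\inf_{\theta_0\in\Theta(R)}P_0\big(\theta_0(t)\in\mathcal C_n(\gamma)\big)\ge1-\varepsilon.$$

*Proof.* Use a partition containing the block $I=[-1/2,1/2]$. By Theorem 3.1 and Lemma 3.4 we can choose $G,\eta$ such that $\Pi(I\text{ is free}\mid X)\ge1/2$ with probability at least $1-\varepsilon$. Given end states for which $I$ is free, each sign of $w(0)$ has conditional probability at least $0.4\,\eta|B_G|$. So we can take $\gamma=0.4\,\eta|B_G|$. □

### 4.2 The width of uniform credible bands

**Theorem 4.3.** *Assume (H) and put $\varepsilon_n=\delta_n(\log n)^{1/\kappa}$. There are constants $0<c_*<C_*$ such that, in $P_0$-probability and uniformly in $\theta_0\in\Theta(R)$,*
$$\Pi(\|\theta-\theta_0\|_\infty>C_*\varepsilon_n\mid X)\to0,\qquad \sup_f\Pi(\|\theta-f\|_\infty\le c_*\varepsilon_n\mid X)\to0,$$
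*where the supremum is over all functions $f$ on $[0,1]$.*

*Proof.* The first statement follows from Theorem 4.1 by a union bound. For the second, let $\theta,\theta'$ be independent draws from the posterior, and let $\mathbb P$ be their joint law with the data. We first show that for $t\in[1/4,3/4]$ and large $M\le(\log n)^{1/\kappa}$,
$$\mathbb P\big(|\theta(t)-\theta'(t)|\ge M\delta\big)\ge e^{-CM^\kappa}.\tag{4.4}$$

Take $T$ as in (4.3), and a partition with unit blocks on $[-2T,T]$. Let $\Pi^\circ$ be the posterior with the observations in $J=[-T,T]$ discarded. We apply Theorem 3.1 to $\Pi^\circ$ and these $3T$ blocks. Let $M_1$ be a large constant. By Lemma 3.3(ii), the expected probability that $\sup|S|\ge M_1$ in every block of $[-2T,-T]$ is at most $1/4$. The bound (4.1) holds for $\Pi^\circ$ as well, so the expected probability that $O\ge M_1T$ is at most $1/4$.

Outside these two events, (4.2) at a point where $|S|<M_1$ gives
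$$\sup_J|w|\le CT^k\le CM^{1-\alpha/2}\le M.$$
Thus $E_0\Pi^\circ(A)\ge1/2$ for $A=\{\sup_J|w|\le M\}$.

Let $\psi$ be smooth and supported in $(-1,1)$, with $0\le\psi\le\psi(0)=1$. Put $\phi=3M\psi(\cdot/T)$ and $A'=A+\phi$. Then $w(0)\le M$ on $A$ and $w(0)\ge2M$ on $A'$. Under $\Pi^\circ$ the path on $J$ is conditionally a prior bridge, and $\int(\phi^{(k)})^2\le CM^\kappa$. By (2.5) and Jensen's inequality,
$$\Pi^\circ(A')\ge e^{-CM^\kappa}\Pi^\circ(A)^2.$$

Put $\mathcal Z(A)=\int_AL_J\,d\Pi^\circ$, so that $\Pi(A\mid X)=\mathcal Z(A)/\mathcal Z(\Omega)$. Let $E_J$ denote expectation over the observations in $J$. Since $E_J\mathcal Z(\Omega)\le1$, the inequalities of Hölder and Jensen give
$$\begin{aligned}E_J\big[\Pi(A\mid X)\Pi(A'\mid X)\big]&\ge\Big(E_J\big(\mathcal Z(A)\mathcal Z(A')\big)^{1/3}\Big)^3\\&\ge\Pi^\circ(A)\Pi^\circ(A')\inf_{w\in A,\,w'\in A'}\Big(E_J\big(L_J(w)L_J(w')\big)^{1/3}\Big)^3.\end{aligned}$$
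By (2.2) the last expectation is at least $(1-CM^\alpha/m)^{2Tm+1}\ge e^{-CM^\kappa}$. Since $E_0\Pi^\circ(A)^3\ge1/8$, we obtain (4.4).

Now take $N\asymp\ell^{-1/2}$ points in $[1/4,3/4]$ with spacing $\sqrt\ell$. By Theorem 3.5, the posterior law of the values of $\theta$ at these points is close to a product of $N$ laws based on disjoint sets of observations. The expected total variation distance is at most $CNe^{-c/\sqrt\ell}$. Hence
$$\mathbb P(\|\theta-\theta'\|_\infty<M\delta)\le\big(1-e^{-CM^\kappa}+Ce^{-c/\sqrt\ell}\big)^N+o(1).$$
This tends to zero for $M=3c_*(\log n)^{1/\kappa}$ with $c_*$ small. Finally, for every $f$, the square of $\Pi(\|\theta-f\|_\infty\le c_*\varepsilon_n\mid X)$ is at most $\mathbb P(\|\theta-\theta'\|_\infty<M\delta\mid X)$. □

So the band of half-width $2C_*\varepsilon_n$ around the pointwise posterior median has credibility tending to one, and no band of smaller order keeps a positive credibility. Moreover, any constant-width band of fixed credibility covers $\theta_0$ with probability tending to one once its width is multiplied by $1+C_*/c_*$.

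### 4.3 The local limit of the posterior

Assume (L) at $\vartheta$. For $a\in\mathbb R^d$ and $s_1,\dots,s_d>0$ with $\sum s_j<1$, put
$$\Psi(a;s)=-\log\mathbb E\prod_{j=1}^dZ(a_j)^{s_j}.$$
By Lemma 4.5 below, for every compact interval $I$ there is a nonnegative measurable random field $\mathcal L_I$ on $C(I)$ whose finite-dimensional distributions are determined by
$$\mathbb E\prod_{j=1}^d\mathcal L_I(v_j)^{s_j}=\exp\Big(-\int_I\Psi\big(v_1(u),\dots,v_d(u);s\big)\,du\Big).\tag{4.5}$$
Take independent fields for the intervals $[j,j+1]$, $j\in\mathbb Z$. For an integer $T\ge1$, let $\mu_T$ be the law on $C[-T,T]$ of $(k-1)$-fold integrated standard Brownian motion with a standard normal state at $-T$. Define the random probability measure
$$Q_T(dv)\propto\prod_{j=-T}^{T-1}\mathcal L_{[j,j+1]}(v)\ \mu_T(dv).$$

On the statistical side, let $P_t$ be the Taylor polynomial of $\theta_0$ of degree $k-1$ at $t$. Let $\Pi_{n,t}$ be the posterior law of
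$$v(u)=\delta_n^{-1}(\theta-P_t)(t+\ell_nu).$$

**Theorem 4.4.** *Assume (H). Let $\theta_0\in\Theta(R)$ and $t\in(0,1)$. Suppose that (L) holds at $\theta_0(t)$, and that $\theta_0^{(k-1)}(s)-\theta_0^{(k-1)}(t)=o(|s-t|^{1/2})$ as $s\to t$.*

(i) *The measures $Q_T$ are almost surely well defined. There is a random probability measure $Q$ on $C(\mathbb R)$ such that $\mathbb E\|Q_T-Q\|_{[-A,A]}\le Ce^{-c(T-A)}$ for all integers $T\ge A\ge1$.*

(ii) *For every $A$, the restriction of $\Pi_{n,t}$ to $C[-A,A]$ converges in distribution to that of $Q$, for the total variation topology.*

(iii) *At finitely many distinct points $t$ satisfying the assumptions, the convergence is joint and the limits are independent.*

*Proof.* All restrictions to $C[-A,A]$ that occur are absolutely continuous with respect to $\mu_A$. We regard them as elements of the separable space $L^1(\mu_A)$.

Fix $T$. Write $L_n=L_{[-T,T]}$, and let $\mathcal L$ be the product of fields in the definition of $Q_T$. The $L^1$-distance between two laws is at most twice their Hellinger distance, so (H) gives
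$$E_0|L_n(v)-L_n(v')|\le2\wedge C_T\|v-v'\|_\infty^{\alpha/2}.\tag{4.6}$$
By Lemma 4.5 and Fatou's lemma, the same holds for $\mathcal L$.

The ball $\{\|v\|_\infty<\varepsilon\}$ has positive $\mu_T$-measure. Since $\mathcal L(0)=1$, the average of $\mathcal L$ over this ball differs from one by at most $C_T\varepsilon^{\alpha/2}$ in mean. Letting $\varepsilon\to0$ shows that $\int\mathcal L\,d\mu_T>0$ almost surely. The integral has mean at most one, so $Q_T$ is well defined.

We have $v=w+g_n$ with $g_n(u)=\delta^{-1}(\theta_0-P_t)(t+\ell u)$. By assumption, $g_n$ and its first $k-1$ derivatives tend to zero locally uniformly. Put
$$Q_{n,T}(dv)\propto L_n(v-g_n)\,\mu_T(dv).$$
For large $n$ this is the law of $w+g_n$ under a local posterior on $[-T,T]$ with an admissible weight of the first kind.

Given $\varepsilon>0$, choose a measurable map $v\mapsto\bar v$ of $C[-T,T]$ with finite range such that $\int1\wedge\|v-\bar v\|_\infty^{\alpha/2}\,d\mu_T\le\varepsilon$. By (4.6),
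$$E_0\int|L_n(v-g_n)-L_n(\bar v)|\,d\mu_T\le C_T\varepsilon+o(1),\qquad \mathbb E\int|\mathcal L(v)-\mathcal L(\bar v)|\,d\mu_T\le C_T\varepsilon.$$
By Lemma 4.5 and independence over unit intervals, the step functions $v\mapsto L_n(\bar v)$ converge in distribution in $L^1(\mu_T)$ to $v\mapsto\mathcal L(\bar v)$. Letting $\varepsilon\to0$, we see that $L_n(\cdot-g_n)$ converges in distribution to $\mathcal L$ in $L^1(\mu_T)$. Normalization is continuous where the integral is positive. Hence $Q_{n,T}$ converges in distribution to $Q_T$. The same argument gives joint convergence for finitely many values of $T$.

By Theorem 3.5(i), for $T'\ge T\ge A$ and large $n$,
$$E_0\|Q_{n,T}-Q_{n,T'}\|_{[-A,A]}+E_0\|Q_{n,T}-\Pi_{n,t}\|_{[-A,A]}\le Ce^{-c(T-A)}.$$
The bound on the first term passes to $Q_T$ and $Q_{T'}$. So the restrictions of $Q_T$ converge almost surely in total variation. The limits are consistent in $A$ and define $Q$, which proves (i). The bound on the second term gives (ii), on letting first $n$ and then $T$ tend to infinity. For (iii), note that the measures $Q_{n,T}$ at distinct points eventually use disjoint sets of observations. □

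It remains to construct the limiting likelihood field.

**Lemma 4.5.** *Assume (H), and (L) at $\theta_0(t)$, where $t\in(0,1)$. For a compact interval $I$, the finite-dimensional distributions of $(L_I(v):v\in C(I))$ converge under $P_0$. The limit is characterized by (4.5) and has a measurable version.*

*Proof.* The variables $\prod_jZ_r(a_j)^{s_j}$ are uniformly integrable, because their moment of order $1/\sum s_j>1$ is at most one. Also $\mathbb E|Z_r(a)-Z_r(a')|\le C|a-a'|^{\alpha/2}$ for real $a,a'$. So (L) implies that
$$\mathbb E\prod_jZ_r(a_{r,j})^{s_j}\to e^{-\Psi(a;s)}$$
whenever $\vartheta_r\to\theta_0(t)$ and $a_r\to a$ in $\mathbb R^d$. By (2.2) the limit is positive. It follows that $\Psi$ is finite and continuous in $a$, and that the convergence is locally uniform. Taking $r=\lfloor m\rfloor$ and $s_0=1-\sum s_j$, we find
$$m\log\int p_{\theta_0(t_i)}^{s_0}\prod_{j=1}^dp_{\theta_0(t_i)+\delta a_j}^{s_j}\to-\Psi(a;s),$$
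uniformly in $u_i\in I$ and in bounded $a$. The design points have spacing $1/m$. Summing over them shows that $E_0\prod_jL_I(v_j)^{s_j}$ converges to the right side of (4.5).

The vectors $(L_I(v_j))_{j\le d}$ are tight. By uniform integrability every limit point $\xi$ has the mixed moments (4.5), and so do its subvectors. These moments give, on an open set, the Laplace transform of the law of $(\log\xi_j)_{j\le d}$ restricted to the event that all $\xi_j$ are positive. They therefore determine that restricted law. Applying this to subvectors and using inclusion–exclusion determines the law of $\xi$.

The limits are consistent and define a random field. By (4.6), with $I$ in place of $[-T,T]$, it is continuous in probability on the separable space $C(I)$. Hence it has a measurable version. □

In examples the field can be read off from (4.5). For the regular errors of Example 2.1,
$$\mathcal L_I(v)=\exp\Big(\sqrt{\mathcal I}\int_Iv\,dW-\frac{\mathcal I}2\int_Iv^2\Big),$$
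and $Q$ is Gaussian. For exponential errors, let $(s_i,y_i)$ be the points of a unit rate Poisson process on the upper half plane. Then
$$\mathcal L_I(v)=\exp\Big(\int_Iv\Big)\,1\{v(s_i)\le y_i\text{ for all }s_i\in I\}.$$
For uniform errors, take a unit rate Poisson process on the whole plane. Then $\mathcal L_I(v)$ is the indicator that no point lies between the horizontal axis and the graph of $v$ over $I$. In the last two cases $Q$ is almost surely not Gaussian, since at the abscissa of a Poisson point the value of $v$ has a density and is bounded on one side.

### 4.4 Limiting coverage and $L^p$-credible regions

Let $\hat\theta$ be the posterior mean. We write "$\Rightarrow$" for convergence in distribution.

**Corollary 4.6.** *Under the assumptions of Theorem 4.4,*
$$\delta_n^{-1}\big(\hat\theta(t)-\theta_0(t)\big)\Rightarrow\int v(0)\,Q(dv).$$
*For all but countably many $\gamma\in(0,1)$,*
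$$P_0\big(\theta_0(t)\in\mathcal C_n(\gamma)\big)\to\mathbb P\big(\gamma/2\le Q(v(0)\le0)\le1-\gamma/2\big).$$

*Proof.* The second statement follows from Theorem 4.4(ii) by continuous mapping. For the first, truncate $v(0)$ and use the moment bound of Theorem 4.1. □

In a location model the limiting coverage depends only on $\gamma$, $k$ and the error density. It is free of $\theta_0$, $t$ and $\tau$, but need not equal $1-\gamma$.

Finally, the concentration on $L^p$-annuli found by Van Zanten (2010) persists in these models. With $Q$ the limit at the parameter value $\vartheta$, put
$$c_p(\vartheta)=\mathbb E\int\Big|v(0)-\int v(0)\,dQ\Big|^p\,dQ.$$
This is finite by Theorem 4.1, and positive because $v(0)$ has a density under $Q$.

**Corollary 4.7.** *Assume (H), and (L) at every value of $\theta_0$. Suppose that $\theta_0^{(k-1)}$ is Hölder of an order larger than $1/2$. Then for all $p\ge1$ and $\varepsilon>0$,*
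$$E_0\Pi\Big(\Big|\delta_n^{-p}\|\theta-\hat\theta\|_{L^p[0,1]}^p-\int_0^1c_p(\theta_0(t))\,dt\Big|>\varepsilon\Bigm|X\Big)\to0.$$

*Proof.* Consider $\xi_n(t)=\delta_n^{-p}|\theta(t)-\hat\theta(t)|^p$ under the joint law of the data and a posterior draw. By Theorem 4.1 all its moments are bounded, uniformly in $t$ and large $n$. By Theorem 4.4(ii), $\mathbb E\xi_n(t)\to c_p(\theta_0(t))$ for $t\in(0,1)$. For distinct $s,t\in(0,1)$, Theorems 3.5(ii) and 4.4(iii) give
$$\mathbb E\,\xi_n(s)\xi_n(t)\to c_p(\theta_0(s))\,c_p(\theta_0(t)).$$
By dominated convergence, the mean of $\int_0^1\xi_n$ tends to the stated integral and its variance tends to zero. □
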